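# An $SC^1$ extension of the generalized Fischer–Burmeister merit function to symmetric cones for every $p\ge 2$, and a descent method

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (J. Glob. Optim. 36, 2006) proved that, for integers $p\ge2$, the $p$-norm Fischer–Burmeister merit function on the nonnegative orthant has a globally Lipschitz continuous and semismooth gradient. The usual Jordan-algebraic version of this function loses these properties for every $p>2$, already for $2\times2$ matrices. We construct a different extension, for every symmetric cone and every real $p\ge2$, which keeps them. It is defined through a uniquely solvable auxiliary system and agrees with the original function on commuting pairs. Its gradient has Lipschitz constant at most $Cp$, where $C$ is absolute, and this order in $p$ is optimal. The extension also keeps the gradient inequality that makes stationary points solve smooth monotone problems. For locally Lipschitz, strongly monotone problems, the associated derivative-free descent method has error $O(k^{-1/p})$, and this exponent is sharp.

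**Keywords** Complementarity · Symmetric cone · Merit function · $SC^1$ function · Descent method

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with the trace inner product, and let $\mathcal K$ be its cone of squares. Given $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $x\in\mathbb V$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

For $\mathcal K=\mathbb R^n_+$ this is the nonlinear complementarity problem (NCP). Second-order cone and semidefinite complementarity problems are other special cases.

A standard way to solve the NCP is to minimize $\Psi_p(x)=\sum_i\psi_p(x_i,F_i(x))$, where

$$\psi_p(a,b):=\tfrac12\big(\|(a,b)\|_p-a-b\big)^2 \tag{2}$$

is the generalized Fischer–Burmeister merit function [3, 23]. For integers $p\ge2$, Chen [1, Lemma 3.1 and Prop. 3.2] proved that $\nabla\psi_p$ is globally Lipschitz continuous and semismooth. Together with the inequality $\nabla_a\psi_p\cdot\nabla_b\psi_p>0$, valid wherever $\psi_p>0$, this gave convergence of a derivative-free descent method [1, Prop. 4.1]. A larger scalar family was later treated in [12].

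We ask whether these results hold on all symmetric cones, in the following sense.

**Definition 1.1** A function $\psi:\mathbb V\times\mathbb V\to\mathbb R$ is an *extension* of $\psi_p$ if, for every Jordan frame $\{e_i\}$ and all real $a_i,b_i$,

$$\psi\Big(\sum_i a_ie_i,\sum_i b_ie_i\Big)=\sum_i\psi_p(a_i,b_i).$$

The extension studied in the literature is

$$\tfrac12\big\|(|x|^p+|y|^p)^{1/p}-x-y\big\|^2. \tag{3}$$

For $p=2$, its gradient is Lipschitz continuous for symmetric matrices [19] and in every Euclidean Jordan algebra [13], and it is semismooth for second-order cones [4]. The gradient inequality for $p=2$ can be found in [5, 24]. For other $p$, the closest result is that of Pan, Kum, Lim and Chen [16], who proved that (3) is continuously differentiable for second-order cones when $1<p<4$. However, (3) cannot carry the theorem of [1] beyond $p=2$, as Example 3.1 below shows.

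In this paper we construct, for every $\mathbb V$ and every real $p\ge2$, an extension $\widehat\psi_p$ with the following properties. Here $\phi_{\rm NR}(x,y):=\frac12(x+y-|x-y|)$ is the natural residual.

1. The gradient $\nabla\widehat\psi_p$ is globally Lipschitz continuous with constant $Cp$, where $C$ depends on neither $p$ nor $\mathbb V$.
2. The gradient is semismooth everywhere. If $p>2$, it is strongly semismooth at every complementary pair.
3. $\frac1{12}\|\phi_{\rm NR}\|^2\le\widehat\psi_p\le13p\,\|\phi_{\rm NR}\|^2$.
4. $\langle\nabla_x\widehat\psi_p,\nabla_y\widehat\psi_p\rangle\ge c_p\|\phi_{\rm NR}(x,y)\|^{p+2}/\|(x,y)\|^p$ for $(x,y)\ne(0,0)$, where $c_p>0$ depends only on $p$.

These are Propositions 3.1–3.3. For $\mathbb V=\mathbb R^n$, properties 1 and 2 contain the regularity theorem of [1]. No extension can improve the range $p\ge2$, the order $p$ in property 1, or the exponent in property 4. To our knowledge, no extension with these properties has been published for any $p>2$ on a nonpolyhedral cone. In Sect. 4 we carry the convergence result of [1] over to the SCCP, remove its differentiability assumptions on $F$, and find its exact worst-case rate.

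The main difficulty is to obtain property 4 together with smoothness. After a partial Legendre transform, the gradient inequality becomes a convex condition, which we can meet by averaging squared projections. Squared projections are also the building blocks of the implicit Lagrangian [15]. Passing from scalars to noncommuting pairs through positive parts of a pencil is an idea found in the work of Frenkel [8] and Heinävaara [11]. Our last step is a smoothing that leaves commuting pairs unchanged, in the spirit of Lasry–Lions regularization [14].

In what follows, $p\ge2$ is real. The letter $C$ denotes absolute constants and $c_p$ denotes positive constants depending only on $p$; their values may change from line to line. We write $\Delta G$ for the difference of the values of $G$ at two points, and $\nabla F$ for the adjoint of the derivative of $F$.

## 2 Preliminaries

We refer to [7] for Jordan algebras. Every $x\in\mathbb V$ has a decomposition $x=\sum_i\lambda_ie_i$ in a Jordan frame, and Jordan frames are orthonormal. We put

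$$x_+:=\sum_i\max\{\lambda_i,0\}e_i,\qquad |x|:=2x_+-x\in\mathcal K.$$

A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. The mapping $F$ is *monotone* if $\langle\Delta x,\Delta F\rangle\ge0$ for all pairs of points, and *strongly monotone* with modulus $\mu>0$ if $\langle\Delta x,\Delta F\rangle\ge\mu\|\Delta x\|^2$.

Let $G$ be a locally Lipschitz, directionally differentiable mapping between Euclidean spaces. It is *semismooth* at $z$ if $G(z+h)-G(z)-Vh=o(\|h\|)$, uniformly over $V$ in the Clarke Jacobian $\partial G(z+h)$. It is *strongly semismooth* at $z$ if this remainder is $O(\|h\|^2)$. Both properties are preserved by composition. A differentiable function is $LC^1$ if its gradient is locally Lipschitz, and $SC^1$ if its gradient is semismooth everywhere.

**Lemma 2.1** ([10, 22])

(a) *The map $\Pi(x):=x_+$ is the metric projection onto $\mathcal K$. Hence it is the gradient of $\frac12\|x_+\|^2$, and*
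$$\|\Delta\Pi\|^2\le\langle\Delta\Pi,\Delta x\rangle\le\|\Delta x\|^2. \tag{4}$$
*Consequently $|x|$ is nonexpansive and is the gradient of $\frac12\langle x,|x|\rangle$.*

(b) *A pair $(x,y)$ is complementary if and only if $\phi_{\rm NR}(x,y)=0$.*

(c) *$\Pi$ is strongly semismooth everywhere.*

**Lemma 2.2** ([18, 21]; see also [1, Lemma 2.1]) *Let $G$ be locally Lipschitz and directionally differentiable, and set*
$$E_G(z,h):=G(z+h)-G(z)-G'(z+h;h).$$
*Then $G$ is semismooth at $z$ if and only if $E_G(z,h)=o(\|h\|)$, and strongly semismooth at $z$ if and only if $E_G(z,h)=O(\|h\|^2)$.*

We also need a simple form of the semismooth implicit function theorem, whose proof we include.

**Lemma 2.3** *Let $G(\xi,z)$ be Lipschitz and directionally differentiable, and let $G(\cdot,z)$ be a contraction with a factor $\kappa<1$ independent of $z$. Then its fixed point $\xi(z)$ is Lipschitz and directionally differentiable. It is (strongly) semismooth at $z$ if $G$ is (strongly) semismooth at $(\xi(z),z)$.*

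*Proof* Lipschitz continuity follows directly from the contraction property. The map $\eta\mapsto G'((\xi(z),z);(\eta,h))$ is also a $\kappa$-contraction. For its fixed point $\eta$,
$$G(\xi(z)+\lambda\eta,z+\lambda h)=\xi(z)+\lambda\eta+o(\lambda)\qquad(\lambda\downarrow0).$$
Hence $\xi(z+\lambda h)=\xi(z)+\lambda\eta+o(\lambda)$, that is, $\xi'(z;h)=\eta$.

Now let $\zeta=\xi(z+h)-\xi(z)=O(\|h\|)$. Then
$$\zeta=G'\big((\xi(z+h),z+h);(\zeta,h)\big)+E_G\big((\xi(z),z),(\zeta,h)\big).$$
Subtracting the fixed point equation for $\xi'(z+h;h)$ gives
$$(1-\kappa)\|E_\xi(z,h)\|\le\|E_G((\xi(z),z),(\zeta,h))\|,$$
and Lemma 2.2 applies. □

## 3 The extended merit function and its semismooth-related properties

The construction starts from the restriction of $\psi_p$ to a line. Put $\theta:=2^{1/p}$ and

$$N(\tau):=\|(\tau+1,\tau-1)\|_p,\qquad \varphi(\tau):=N(\tau)-2\tau,\qquad g(\tau):=\tfrac12\varphi(\tau)^2.$$

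Thus $g(\tau)=\psi_p(\tau+1,\tau-1)$. The first lemma describes the shape of $g''$.

**Lemma 3.1** *The function $g$ is $C^2$. There is $\tau_0\in[-1,0)$ such that $g''$ is nonincreasing on $(-\infty,-1]$ and on $[\tau_0,\infty)$, and nondecreasing on $[-1,\tau_0]$. Moreover,*

$$g''(\pm\infty)=(2\mp\theta)^2,\qquad 9\le g''(-1)\le g''(\tau_0)\le4p+5,$$

*and $\tau g''(\tau)-g'(\tau)\to0$ as $|\tau|\to\infty$.*

*Proof* The function $N$ is even, convex, $C^2$, and smooth away from $\pm1$. It satisfies $N(\tau)=|\tau|N(1/\tau)$ for $\tau\neq0$, and

$$N''(\tau)=4(p-1)|\tau^2-1|^{p-2}N(\tau)^{1-2p}. \tag{5}$$

Also $N(0)=\theta$, $N(1)=2$ and $N'(1)=1$. For $0<s<1$ we have $\max\{\theta,1+s\}\le N(s)<2$ and $0\le N'(s)\le1$, and

$$\ell(s):=-\frac{N'''(s)}{N''(s)}=\frac{2(p-2)s}{1-s^2}+(2p-1)\frac{N'(s)}{N(s)}\ \ge\ \frac{3N'(s)}{N(s)}\ge0. \tag{6}$$

We consider three cases.

*Case $|\tau|>1$.* Put $s=1/|\tau|$, $\delta=\operatorname{sgn}\tau$ and $H(s)=\frac12(N(s)-2\delta)^2$. Then $g(\tau)=\tau^2H(s)$, so

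$$g''(\tau)=2H-2sH'+s^2H'',\qquad \tau g''(\tau)-g'(\tau)=\delta(sH''-H').$$

Since $H'(0)=0$, the stated limits follow. The derivative of the first expression with respect to $s$ is
$$s^2H'''=s^2N''\big(3N'-(N-2\delta)\ell\big).$$
By (6), it is nonnegative for $\delta=1$ and nonpositive for $\delta=-1$. In both situations $g''$ is nonincreasing in $\tau$.

*Case $0<\tau<1$.* Here $\varphi>0>\varphi'$, so $g'''=N''(3\varphi'-\varphi\ell)<0$.

*Case $\tau=-s\in(-1,0)$.* We have

$$g''(-s)=(N'(s)+2)^2+(N(s)+2s)N''(s). \tag{7}$$

The derivative with respect to $s$ is $N''(s)b(s)$, where

$$b(s)=6-(2p-4)N'-2(2p-1)\frac{sN'}{N}-\frac{2(p-2)s(N+2s)}{1-s^2}.$$

The function $sN'/N$ is increasing, because

$$\Big(1-\frac{sN'}{N}\Big)^{-1}=1+s\,\frac{(1+s)^{p-1}-(1-s)^{p-1}}{(1+s)^{p-1}+(1-s)^{p-1}}.$$

So $b$ is nonincreasing, with $b(0)=6$. There is therefore $s_0\in(0,1]$ with $b>0$ on $(0,s_0)$ and $b\le0$ on $(s_0,1)$. We take $\tau_0=-s_0$.

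Finally, (7) gives $g''(-1)\ge9$. For $0\le s\le1$ we have $N+2s\le2N$, so (5) and (7) give
$$g''(-s)\le9+8(p-1)\theta^{2-2p}\le4p+5. \qquad\square$$

By Lemma 3.1, $g''$ is bounded above and bounded away from zero. Let $f$ be the convex conjugate of $g$. Then $f'=(g')^{-1}$ and $f''(g'(\tau))=1/g''(\tau)$. Since $\varphi(1)=0$ and $\varphi'(1)=-1$,

$$f(0)=0,\qquad f'(0)=f''(0)=1.$$

The function $f''$ is continuous and of bounded variation. Let $\nu:=df''$ be its signed Stieltjes measure, which has no atoms, and let $\nu^-$ be its negative part. For $s\ne0$ define

$$\rho(s):=\int_{\{\alpha:\ 0<\alpha s<1\}}\alpha^2\,d\nu(\alpha).$$

**Lemma 3.2** *The following hold.*

(a) *$f''(-\infty)-\nu^-(\mathbb R)\ge1/(12p)$.*

(b) *$\int_0^\infty\alpha\,d\nu=\int_{-\infty}^0|\alpha|\,d\nu=1$, and*
$$\int d|\nu|\le4,\qquad \int|\alpha|\,d|\nu|\le5,\qquad \int\alpha^2\,d|\nu|\le20p.$$

(c) *$\rho\ge0$ and $\int_{\mathbb R}\rho=2$. There are $c_1,S_0>0$, depending only on $p$, such that $\rho(s)\ge c_1|s|^{-p-1}$ for $|s|\ge S_0$.*

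(d) *If $p>2$, then $\int|\alpha|^{-1}d|\nu|<\infty$.*

*Proof* (a) By Lemma 3.1, $\nu^-$ is carried by $[g'(-1),g'(\tau_0)]\subset[-12,0)$ and has mass at most $\frac19-\frac1{4p+5}$. Convexity of $2^s$ on $[0,\frac12]$ gives $\theta-1\le2(\sqrt2-1)/p\le5/(6p)$. Hence

$$f''(-\infty)-\nu^-(\mathbb R)\ge\frac1{(2+\theta)^2}-\frac19+\frac1{4p+5}\ge-\frac{2(\theta-1)}{27}+\frac2{13p}\ge\frac1{12p}.$$

(b) The function $f'(\alpha)-\alpha f''(\alpha)$ has differential $-\alpha\,d\nu$ and equals $1$ at $\alpha=0$. At $\alpha=g'(\tau)$ it equals $(\tau g''-g')/g''$, so it tends to $0$ at $\pm\infty$. This proves the two identities.

Next let $\chi(\alpha):=2f-2\alpha f'+\alpha^2f''$. Then $\chi(0)=0$ and $d\chi=\alpha^2d\nu$. Using $g''=\varphi'^2+\varphi N''$, we find

$$\chi(g'(\tau))=-2g+\frac{g'^2}{g''}=-\frac{\varphi(\tau)^3N''(\tau)}{g''(\tau)}. \tag{8}$$

By (5), $|\tau|^3N''(\tau)\to(p-1)\theta$ as $|\tau|\to\infty$. Thus $\chi(\pm\infty)=\pm(p-1)\theta(2\mp\theta)$, and $\int\alpha^2d\nu=4\theta(p-1)$. Also $\nu(\mathbb R)<(2-\sqrt2)^{-2}<3$. Since $|\nu|=\nu+2\nu^-$, the three moments are at most
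$$3+\tfrac29,\qquad 2+\tfrac{24}9,\qquad 6(p-1)+32,$$
respectively, which gives the stated bounds.

(c) The sign of $g'(\tau)$ is that of $-\varphi(\tau)$. By (8), $\alpha\chi(\alpha)\ge0$, and therefore $\rho(s)=|\chi(1/s)|$. Fubini's theorem gives $\int\rho=\int|\alpha|\,d\nu=2$. As $\tau\to1$,
$$g'(\tau)\sim\tau-1,\qquad \varphi(\tau)\sim1-\tau,\qquad N''(\tau)\sim(p-1)2^{1-p}|\tau-1|^{p-2}.$$
So (8) yields $|\chi(\alpha)|\sim(p-1)2^{1-p}|\alpha|^{p+1}$ as $\alpha\to0$.

(d) The same expansions give $g''(\tau)=1+O(|\tau-1|^{p-1})$. Since $\nu\ge0$ near $0$, we get $|\nu|([-\alpha,\alpha])=O(\alpha^{p-1})$ as $\alpha\downarrow0$. This suffices when $p>2$. □

We now pass to $\mathbb V$. For $r,w\in\mathbb V$ put $P_\alpha(r,w):=(\operatorname{sgn}(\alpha)w-|\alpha|r)_+$ and

$$A(r,w):=\langle r,w\rangle+\tfrac12\|w\|^2+\tfrac12\int_{\mathbb R}\operatorname{sgn}(\alpha)\,\|P_\alpha(r,w)\|^2\,d\nu(\alpha). \tag{9}$$

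By Lemmas 2.1(a) and 3.2(b), $A$ is continuously differentiable, with

$$\nabla_wA=r+w+\int P_\alpha\,d\nu,\qquad \nabla_rA=w-\int\alpha P_\alpha\,d\nu. \tag{10}$$

Part (c) of the next lemma is the source of the gradient inequality.

**Lemma 3.3** *The function $A$ has the following properties.*

(a) *$\|\Delta\nabla_wA\|\le6\|\Delta r\|+5\|\Delta w\|$ and $\|\Delta\nabla_rA\|\le20p\|\Delta r\|+6\|\Delta w\|$.*

(b) *For each $r$, the map $\nabla_wA(r,\cdot)$ is strongly monotone with modulus $1/(12p)$.*

(c) *If $r\in\mathcal K$ and $w\ne0$, then*
$$\|\nabla_rA(r,w)\|\le\|w\|-c_p\frac{\|w\|^{p+1}}{(\|r\|+\|w\|)^p}.$$

(d) *$\nabla A$ is semismooth. If $p>2$, it is strongly semismooth at every point $(r,0)$.*

*Proof* (a) This follows from (10), Lemma 3.2(b) and $\|\Delta P_\alpha\|\le\|\Delta w\|+|\alpha|\|\Delta r\|$.

(b) For $\alpha<0$ we have $P_\alpha=(w-\alpha r)_+-(w-\alpha r)$. Since $\nu((-\infty,0))=1-f''(-\infty)$ and $\int_{-\infty}^0\alpha\,d\nu=-1$, formula (10) becomes

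$$\nabla_wA=f''(-\infty)\,w+\int(w-\alpha r)_+\,d\nu(\alpha).$$

By (4), this map has modulus at least $f''(-\infty)-\nu^-(\mathbb R)$. Now apply Lemma 3.2(a).

(c) Define the Lipschitz curves
$$Q(s)=(sw-r)_+,\qquad Z(s)=|sw-r|=2Q(s)-sw+r.$$
Since $r\in\mathcal K$, we have $Q(0)=0$. Therefore

$$\alpha P_\alpha=\alpha|\alpha|\,Q(1/\alpha)=\alpha^2\int_{\{s:\ 0<\alpha s<1\}}Q'(s)\,ds.$$

Fubini's theorem applies because $\int|\alpha|\,d|\nu|<\infty$. With $\int\rho=2$ it gives

$$\nabla_rA=w-\int Q'(s)\rho(s)\,ds=-\tfrac12\int Z'(s)\rho(s)\,ds. \tag{11}$$

Here $\|Z'(s)\|\le\|w\|$ almost everywhere, by Lemma 2.1(a).

Set $S=S_0+4\|r\|/\|w\|$, $J=\{s:S\le|s|\le2S\}$ and $\eta=c_1(2S)^{-p-1}$, so that $\rho\ge\eta$ on $J$. Since $Z(-s)=|sw+r|$, we have $\|Z(s)-Z(-s)\|\le2\|r\|$. Hence

$$\Big\|\int_JZ'\Big\|=\|Z(2S)-Z(-2S)+Z(-S)-Z(S)\|\le4\|r\|\le S\|w\|.$$

Splitting $\rho=(\rho-\eta1_J)+\eta1_J$ in (11), we obtain

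$$2\|\nabla_rA\|\le(2-2\eta S)\|w\|+\eta S\|w\|=\big(2-c_12^{-p-1}S^{-p}\big)\|w\|.$$

This proves (c).

(d) By (10), it suffices to treat $G(z)=\int j(\alpha)P_\alpha(z)\,d\nu$, where $j(\alpha)=1$ or $j(\alpha)=\alpha$. Each $P_\alpha$ is semismooth and $(1+|\alpha|)$-Lipschitz, and $(1+|\alpha|)^2$ is $|\nu|$-integrable. By dominated convergence, $G$ is directionally differentiable and

$$E_G(z,h)=\int j(\alpha)E_{P_\alpha}(z,h)\,d\nu.$$

Since $\|E_{P_\alpha}(z,h)\|\le2(1+|\alpha|)\|h\|$, dominated convergence also gives $E_G(z,h)=o(\|h\|)$.

Now let $z=(r,0)$. There is $M$ with $\|E_\Pi(-r,v)\|\le M\|v\|^2$ for all $v$. This follows from Lemma 2.1(c) for small $v$, and from Lipschitz continuity for the remaining $v$. Positive homogeneity of $\Pi$ gives $\|E_\Pi(-|\alpha|r,v)\|\le M\|v\|^2/|\alpha|$. Consequently

$$\|E_G(z,h)\|\le M\|h\|^2\int\frac{(1+|\alpha|)^3}{|\alpha|}\,d|\nu|.$$

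For $p>2$ the integral is finite, by Lemma 3.2(b) and (d). □

For $x,y\in\mathbb V$ we use the coordinates

$$u=\tfrac12(x-y),\qquad t=\tfrac12(x+y),$$

in which $\phi_{\rm NR}(x,y)=t-|u|$. In the scalar case, $\psi_p$ is the conjugate of $A(|u|,\cdot)$ evaluated at $t$. In general, the kink of $|u|$ has to be smoothed. For this purpose fix $\varepsilon:=1/(1000p)$ and define

$$B(u,m):=\frac{\langle u+\varepsilon m,|u+\varepsilon m|\rangle-\langle u-\varepsilon m,|u-\varepsilon m|\rangle}{4\varepsilon}.$$

By Lemma 2.1(a),

$$\nabla_mB=\frac{|u+\varepsilon m|+|u-\varepsilon m|}{2}\in\mathcal K,\qquad \nabla_uB=\frac{|u+\varepsilon m|-|u-\varepsilon m|}{2\varepsilon}, \tag{12}$$

and

$$\|\Delta\nabla_mB\|\le\|\Delta u\|+\varepsilon\|\Delta m\|,\qquad \|\Delta\nabla_uB\|\le\frac{\|\Delta u\|}{\varepsilon}+\|\Delta m\|,\qquad \|\nabla_uB\|\le\|m\|. \tag{13}$$

Consider the function

$$\Lambda(u,t;r,m,w):=\langle t,w\rangle-A(r,w)+\langle r,m\rangle-B(u,m).$$

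Its stationary points with respect to $(r,m,w)$ are the solutions of

$$m=\nabla_rA(r,w),\qquad r=\nabla_mB(u,m),\qquad t=\nabla_wA(r,w). \tag{14}$$

**Lemma 3.4** *For every $(u,t)$, the system (14) has exactly one solution $(r,m,w)$, and $r\in\mathcal K$. Moreover:*

(a) *As functions of $(u,t)$, $r$ is $C$-Lipschitz, while $m$ and $w$ are $Cp$-Lipschitz.*

(b) *For fixed $u$, the map $t\mapsto w$ is the inverse of a map $T(u,\cdot)$ that is $6$-Lipschitz and strongly monotone with modulus $1/(25p)$.*

(c) *If $t=|u|$, the solution is $(|u|,0,0)$.*

(d) *The solution is a semismooth function of $(u,t)$. If $p>2$, it is strongly semismooth wherever $t=|u|$.*

*Proof* By (13) and Lemma 3.3(a), the map $r\mapsto\nabla_mB(u,\nabla_rA(r,w))$ is a contraction with factor $20p\varepsilon=1/50$. Its fixed point $R(u,w)$ lies in $\mathcal K$ and satisfies

$$\|\Delta R\|\le\tfrac{50}{49}\big(\|\Delta u\|+6\varepsilon\|\Delta w\|\big)\le2\|\Delta u\|+7\varepsilon\|\Delta w\|. \tag{15}$$

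So (14) reduces to the equation $t=T(u,w)$, where $T(u,w):=\nabla_wA(R(u,w),w)$.

Lemma 3.3(a) and (15) give $\|\Delta T\|\le12\|\Delta u\|+6\|\Delta w\|$. Together with Lemma 3.3(b), they show that $T(u,\cdot)$ is strongly monotone with modulus at least
$$\frac1{12p}-42\varepsilon\ge\frac1{25p}.$$
For small fixed $\lambda>0$, the map $w\mapsto w-\lambda(T(u,w)-t)$ is therefore a contraction, uniformly in $(u,t)$. This proves existence, uniqueness and (b).

Strong monotonicity gives $\|\Delta w\|\le25p(\|\Delta t\|+12\|\Delta u\|)$. Since $\varepsilon p$ is an absolute constant, (15) shows that $r$ is $C$-Lipschitz. Then Lemma 3.3(a) shows that $m$ is $Cp$-Lipschitz, which proves (a).

Part (c) follows from (10), (12) and $P_\alpha(|u|,0)=0$. For (d), apply Lemma 2.3 to the two contractions in turn, using Lemmas 2.1(c) and 3.3(d) and part (c). The statement for $m$ then follows by composition. □

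**Definition 3.1** For $x,y\in\mathbb V$, we set $\widehat\psi_p(x,y):=\Lambda(u,t;r,m,w)$, where $(r,m,w)$ is the solution of (14).

We first check that the smoothing does not change the values on commuting pairs.

**Proposition 3.1** *For every $\mathbb V$ and every $p\ge2$, the function $\widehat\psi_p$ is an extension of $\psi_p$.*

*Proof* On the span of a Jordan frame, $\Pi$ acts coordinatewise and $\Lambda$ is a sum over the coordinates. Solving the scalar system (14) in each coordinate thus gives a solution in $\mathbb V$, which is the only one. So we may assume $\mathbb V=\mathbb R$. By continuity we may also assume $u\ne0$.

Taylor's formula reads
$$f(w)=w+\tfrac12w^2+\tfrac12\int_0^w(w-\alpha)^2d\nu(\alpha),$$
with an oriented integral. Comparing with (9) and using homogeneity, we get $A(r,w)=r^2f(w/r)$ for $r>0$. Take

$$r=|u|,\qquad w=r\,g'(t/r),\qquad m=\nabla_rA(r,w).$$

Then $\nabla_wA(r,w)=rf'(w/r)=t$.

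By (10) and Lemma 3.2(b), $\nabla_rA(0,w)=w-w_++(-w)_+=0$. Lemma 3.3(a) now gives $\varepsilon|m|\le20p\varepsilon|u|<|u|$. Hence $u\pm\varepsilon m$ have the sign of $u$, so $\nabla_mB(u,m)=r$ and $B(u,m)=rm$. Thus $(r,m,w)$ solves (14), and

$$\widehat\psi_p(x,y)=tw-r^2f(w/r)=r^2g(t/r)=\psi_p(t+|u|,t-|u|)=\psi_p(x,y).\qquad\square$$

The next result carries the regularity theorem of [1] to all symmetric cones.

**Proposition 3.2** *For every $\mathbb V$ and every $p\ge2$, the function $\widehat\psi_p$ is $SC^1$, and*

$$\|\nabla\widehat\psi_p(x,y)-\nabla\widehat\psi_p(x',y')\|\le Cp\,\|(x,y)-(x',y')\|$$

*for all $x,y,x',y'\in\mathbb V$, with an absolute constant $C$. If $p>2$, then $\nabla\widehat\psi_p$ is strongly semismooth at every complementary pair.*

*Proof* The function $\Lambda$ is $C^1$, and its gradient in $(r,m,w)$ vanishes at the solution of (14). That solution is Lipschitz in $(u,t)$. A first-order expansion of $\Lambda$ therefore shows that $\widehat\psi_p$ is differentiable, with partial gradients $w$ in $t$ and $-q$ in $u$, where $q:=\nabla_uB(u,m)$. Equivalently,

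$$\nabla_x\widehat\psi_p=\tfrac12(w-q),\qquad \nabla_y\widehat\psi_p=\tfrac12(w+q). \tag{16}$$

By Lemma 3.4(a) and (13), both $w$ and $q$ are $Cp$-Lipschitz. The semismoothness statements follow from (12), (16), Lemma 3.4(d) and Lemma 2.1(b),(c). □

We now show that $\widehat\psi_p$ is a merit function and satisfies the gradient inequality.

**Proposition 3.3** *For every $\mathbb V$, every $p\ge2$ and all $x,y\in\mathbb V$,*

$$\tfrac1{12}\|\phi_{\rm NR}(x,y)\|^2\le\widehat\psi_p(x,y)\le13p\,\|\phi_{\rm NR}(x,y)\|^2. \tag{17}$$

*In particular, $\widehat\psi_p$ vanishes exactly on complementary pairs. If $(x,y)\ne(0,0)$, then*

$$\langle\nabla_x\widehat\psi_p(x,y),\nabla_y\widehat\psi_p(x,y)\rangle\ge c_p\frac{\|\phi_{\rm NR}(x,y)\|^{p+2}}{\|(x,y)\|^p}. \tag{18}$$

*Proof* Fix $u$ and regard $\widehat\psi_p$ as a function of $t$. Its gradient is $w$, which by Lemma 3.4(b) is monotone and $25p$-Lipschitz in $t$. So this function is convex, and its conjugate has the $6$-Lipschitz gradient $T(u,\cdot)$. By the duality between Lipschitz gradients and strong convexity [20, Prop. 12.60], it is strongly convex with modulus $1/6$. By Lemma 3.4(c), its value and gradient vanish at $t=|u|$. This proves (17).

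If $t=|u|$, both sides of (18) vanish. Otherwise,
$$0<\|\phi_{\rm NR}(x,y)\|=\|T(u,w)-T(u,0)\|\le6\|w\|.$$
Since $r\in\mathcal K$, (13) and Lemma 3.3(c) give $\|q\|\le\|m\|<\|w\|$. By (16) and Lemma 3.3(c),

$$\langle\nabla_x\widehat\psi_p,\nabla_y\widehat\psi_p\rangle=\tfrac14\big(\|w\|^2-\|q\|^2\big)\ge\tfrac14\|w\|\big(\|w\|-\|m\|\big)\ge c_p\frac{\|w\|^{p+2}}{(\|r\|+\|w\|)^p}.$$

Finally, $\|r\|+\|w\|\le Cp\|(x,y)\|$ by Lemma 3.4(a),(c). This proves (18). □

Thus $\widehat\Psi_p(x):=\widehat\psi_p(x,F(x))$ is a merit function for (1). It equals $\Psi_p$ in the case of the NCP.

**Corollary 3.1** *Let $F$ be continuously differentiable. If $\nabla F$ is locally Lipschitz (respectively, semismooth), then $\widehat\Psi_p$ is $LC^1$ (respectively, $SC^1$). If $F$ is monotone, then every stationary point of $\widehat\Psi_p$ solves (1).*

*Proof* We have $\nabla\widehat\Psi_p(x)=\nabla_x\widehat\psi_p+\nabla F(x)\nabla_y\widehat\psi_p$, with the partial gradients evaluated at $(x,F(x))$. The first statement follows from Proposition 3.2 by composition. If $F$ is monotone, then
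$$\langle\nabla\widehat\Psi_p(x),\nabla_y\widehat\psi_p\rangle\ge\langle\nabla_x\widehat\psi_p,\nabla_y\widehat\psi_p\rangle.$$
By (18), this is positive unless $x$ solves (1). □

These results are sharp in three respects. Let $e$ be a member of a Jordan frame. Every extension of $\psi_p$ takes the value $g(\tau)$ at $((\tau+1)e,(\tau-1)e)$.

- Since $g''(0)=4+\theta^2(p-1)\ge p$, the gradient of an extension cannot have a Lipschitz constant below $p/2$.
- For $1<p<2$, formula (5) remains valid for $\tau\neq\pm1$ and shows that $g''(\tau)\to\infty$ as $\tau\to-1$. So no extension is $LC^1$ in that range.
- As $s\to0$, $\nabla_a\psi_p(s,1)\nabla_b\psi_p(s,1)=O(|s|^{p+2})$. So the exponent in (18) is optimal already for $\mathbb V=\mathbb R$.

We end this section with the example showing that (3) cannot be used in place of $\widehat\psi_p$.

**Example 3.1** In the algebra of real symmetric $2\times2$ matrices, let $x$ and $y$ be the orthogonal projections onto the lines spanned by $(1,0)$ and $(\cos s,\sin s)$. Then $|x|^p+|y|^p=x+y$ has eigenvalues $\lambda_\pm=1\pm\cos s$, and (3) equals $\frac12\sum_\pm(\lambda_\pm^{1/p}-\lambda_\pm)^2$. For $p>2$, this even function of $s$ exceeds its value at $0$ by $(\frac12+o(1))(s^2/2)^{2/p}$. If (3) were $LC^1$, the difference would be $O(s^2)$.

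## 4 A descent method

We apply the method of [1, Algorithm 4.1] to $\widehat\Psi_p$. Its direction and step-size rule go back to Geiger and Kanzow [9]. For the NCP, the iterates are exactly those of [1].

**Algorithm 4.1**

(Step 0) Pick $x^0\in\mathbb V$ and $\sigma,\beta\in(0,1)$. Put $k=0$.

(Step 1) Terminate if $\widehat\Psi_p(x^k)=0$.

(Step 2) Put $d^k=-\nabla_y\widehat\psi_p(x^k,F(x^k))$.

(Step 3) Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that
$$\widehat\Psi_p(x^k+\lambda d^k)\le\widehat\Psi_p(x^k)-\sigma\lambda^2\|d^k\|^2. \tag{19}$$

(Step 4) Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

If $F$ is continuous and strongly monotone, then (1) has a unique solution $x^*$ [6, Thm. 2.3.3]. The following variant of Pang's error bound [17] needs no global Lipschitz condition.

**Lemma 4.1** *Let $F$ be locally Lipschitz and strongly monotone with modulus $\mu>0$. Then each level set $\{x:\widehat\Psi_p(x)\le\gamma\}$ is bounded, and on it $\|x-x^*\|^2\le M_\gamma\widehat\Psi_p(x)$ for some constant $M_\gamma$.*

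*Proof* Let $v=\phi_{\rm NR}(x,F(x))$ and $z=x^*+v$. The pair
$$(x-v,F(x)-v)=\big((x-F(x))_+,(F(x)-x)_+\big)$$
is complementary, and so is $(x^*,F(x^*))$. Since $\mathcal K$ is self-dual, $\langle x-z,F(x)-v-F(x^*)\rangle\le0$. It follows that

$$\mu\|x-z\|^2\le\langle x-z,F(x)-F(z)\rangle\le\langle x-z,v+F(x^*)-F(z)\rangle.$$

Hence
$$\|x-x^*\|\le\|v\|+\mu^{-1}\big(\|v\|+\|F(x^*+v)-F(x^*)\|\big).$$
By (17), $\|v\|^2\le12\widehat\Psi_p(x)$. Since $F$ is Lipschitz on bounded sets, both claims follow. □

**Proposition 4.1** *Let $F$ be locally Lipschitz and monotone, and let $\mathcal L=\{x:\widehat\Psi_p(x)\le\widehat\Psi_p(x^0)\}$ be bounded. Then Algorithm 4.1 is well defined. Unless it terminates at a solution, the following hold.*

(a) *$\widehat\Psi_p(x^k)=O(k^{-1/p})$, and every accumulation point of $\{x^k\}$ solves (1).*

(b) *If $F$ is strongly monotone, in which case $\mathcal L$ is automatically bounded, then*
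$$\widehat\Psi_p(x^k)=O(k^{-2/p}),\qquad \|x^k-x^*\|=O(k^{-1/p}).$$

*The exponents in (b) cannot be improved, even for an affine $F$ on $\mathbb V=\mathbb R$.*

*Proof* Let $\mu\ge0$ be a monotonicity modulus of $F$. Write $\Psi_k=\widehat\Psi_p(x^k)>0$, and let $\Gamma_k$ be the left side of (18) at $(x^k,F(x^k))$. In this proof, $c$ denotes positive constants independent of $k$.

Since $x^k\in\mathcal L$, (17) and (18) give $\Gamma_k\ge c\Psi_k^{1+p/2}$. In particular $d^k\ne0$. Since $\widehat\psi_p\ge0$ has a $Cp$-Lipschitz gradient, we also have $\|d^k\|^2\le2Cp\Psi_k$. So all trial points lie in a fixed ball, on which $F$ is Lipschitz. Monotonicity gives
$$\langle\nabla_y\widehat\psi_p(x^k,F(x^k)),\,F(x^k+\lambda d^k)-F(x^k)\rangle\le-\mu\lambda\|d^k\|^2.$$
By Proposition 3.2, there is thus $M>0$, independent of $k$, such that

$$\widehat\Psi_p(x^k+\lambda d^k)\le\Psi_k-\lambda\Gamma_k-\mu\lambda\|d^k\|^2+M\lambda^2\|d^k\|^2\qquad(0\le\lambda\le1). \tag{20}$$

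Hence Step 3 terminates, with

$$\lambda_k\ge\min\Big\{1,\ \frac{\beta}{M+\sigma}\Big(\mu+\frac{\Gamma_k}{\|d^k\|^2}\Big)\Big\}.$$

Since $\Psi_k\le\Psi_0$, this gives $\lambda_k\ge c\Psi_k^{p/2}$ in general, and $\lambda_k\ge c$ if $\mu>0$.

Take $\lambda=\lambda_k$, and add $M$ times (19) to $\sigma$ times (20). The terms in $\lambda_k^2$ cancel, and we obtain

$$(M+\sigma)(\Psi_k-\Psi_{k+1})\ge\sigma\lambda_k\Gamma_k.$$

Therefore $\Psi_k-\Psi_{k+1}\ge c\Psi_k^{1+\kappa}$, with $\kappa=p$ in general and $\kappa=p/2$ if $\mu>0$. Convexity of $s\mapsto s^{-\kappa}$ gives $\Psi_{k+1}^{-\kappa}-\Psi_k^{-\kappa}\ge c\kappa$, so $\Psi_k=O(k^{-1/\kappa})$. This proves (a), and together with Lemma 4.1 it proves (b).

For sharpness, take $\mathbb V=\mathbb R$ and $F(x)=x+1$. Then $x^*=0$ and $\phi_{\rm NR}(x,F(x))=x$. Differentiating (2) gives $|\nabla_b\psi_p(x,x+1)|\le M_1|x|^{p+1}$ near $0$, for some $M_1$. If $x^0\ne0$ is small enough, (17) keeps all iterates in this neighborhood, with $M_1|x^k|^p\le\frac12$. Since $\lambda_k\le1$,
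$$|x^{k+1}|\ge|x^k|\big(1-M_1|x^k|^p\big).$$
Hence $|x^{k+1}|^{-p}\le|x^k|^{-p}+M_2$ for some $M_2$. Thus $|x^k|\ge ck^{-1/p}$ for $k\ge1$, and $\Psi_k\ge ck^{-2/p}$ by (17). □

The sublinear rate is a property of this search direction. For the NCP, linear convergence has been obtained with a penalized merit function and a different direction [2].

## 5 Conclusions

For every real $p\ge2$, the merit function $\psi_p$ has an extension to every symmetric cone that is $SC^1$, has a gradient with Lipschitz constant of the optimal order $p$, and satisfies the gradient inequality. None of the constants in Propositions 3.2 and 3.3 depends on the cone. The descent method of [1] carries over, with a sharp rate for locally Lipschitz, strongly monotone mappings.

The extension is more expensive than (3): evaluating it on noncommuting pairs involves one-dimensional integrals and the solution of (14). We have not optimized the absolute constants or tested the method numerically. We proved strong semismoothness of the gradient only for $p>2$ and at complementary pairs. Its order of semismoothness in the remaining cases is left open.
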